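# Active learning of deterministic timed automata from a powerful teacher with a conditionally optimal query exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the learning of deterministic timed automata with $k$ clocks from a powerful teacher, whose answers take clock resets into account. In terms of the largest clock constant $K$, the recent tree-based algorithm of Teng et al. has bounds of order $K^{2k}$ for equivalence queries and $K^{4k}$ for membership and reset information queries. We give a deterministic learner that, for fixed $k$, asks $O(|\Delta|^3K^{k-1}\log^2K\,(n+\log h))$ queries in total, none of them a reset information query. Here $n$ and $|\Delta|$ count the locations and transitions of the complete target, and $h$ bounds the length of counterexamples. The running time is polynomial in $|\Delta|$, $K$ and the size of the counterexamples. The learner keeps small classification trees at selected regions and predicts query answers instead of asking for them. We also prove a conditional lower bound. If there are pseudorandom functions with polynomial-size branching programs, then for $k\ge2$ no learner with such a running time achieves a smaller exponent of $K$ with a query bound polynomial in $|\Delta|$ and $h$.

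**Keywords** active learning, timed automata, query complexity, classification tree, online matrix prediction

## 1 Introduction

In active model learning, a learner reconstructs an unknown automaton by questioning a teacher. Angluin [1] showed that membership and equivalence queries suffice to learn finite automata in polynomial time. Classification trees [2, 3] and binary search in counterexamples [4] later reduced the number of queries.

For timed automata [5], learners exist for event-recording automata [6] and for deterministic automata with one clock [7, 8]. Waga [9] learns deterministic timed automata (DTAs) with several clocks without reset information, with a query bound doubly exponential in the number of clocks. Teng, Zhang and An [10] formalized a *powerful teacher*, who also reveals clock resets, and gave a learner based on observation tables.

The closest work to ours is that of Teng et al. [11], who replace the table by a timed classification tree. Suppose the target has $n$ locations, $m$ actions and region bound $\Lambda$, and counterexamples have length at most $h$. Their Theorem 4 bounds the numbers of equivalence, membership and reset information queries by

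$$mn\Lambda^2,\qquad mn\Lambda^2(h+n\Lambda+mn\Lambda^2),\qquad hmn\Lambda^2(h+n\Lambda+mn\Lambda^2)+mn\Lambda. \tag{1}$$

For a fixed number $k$ of clocks, each with largest constant $K$, we have $\Lambda=\Theta(K^k)$. We address three sources of this cost.

**One tree for all regions.** The resets determine the current region, so only the location is hidden. A single tree nevertheless has to separate up to $n\Lambda$ symbolic states.

**Too many stored states.** A location need only be identified after a reset or where a guard changes its truth value. In both situations one clock has a special value.

**A query for every transition.** Even between such regions there can be on the order of $K^k$ transitions. To go below this number, a learner must obtain most transitions without testing them.

For the last point we use online matrix prediction [12, 13] with a log-determinant potential [14, 15]. That potential argument is known. What we add is a factorization that makes it applicable to the queries of a DTA learner. Our refinement of guards is in the spirit of alphabet abstraction refinement [16].

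The lower bound combines four earlier ideas: repeating an input so that an automaton can compute on it [17], neutralizing membership queries by unforgeable tags [18], Behrend's sphere argument [19], and storing counters as clock differences [20].

Our contributions are the following.

- **A learner with exponent $k-1$** (Theorem 3). It uses the teacher of [10, 11] and hypotheses with $k$ clocks, and asks no reset information query. Its time is polynomial in the number of transitions, $\Lambda$ and the size of the counterexamples.
- **An improvement for all parameter values** (Theorem 4). The bound of Theorem 3 grows with the number of transitions. A variant of the learner improves all three bounds in (1) however large that number is.
- **A matching conditional lower bound** (Theorem 5). Assume that some pseudorandom function family has polynomial-size branching programs. Then for fixed $k\ge2$ and $0<\varepsilon<1$, learners with polynomial running time in the above sense need $K^{k-1-\varepsilon}$ equivalence queries, even on targets with at most $K^\varepsilon$ transitions.

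**Table 1** Dependence of the query bounds on $K$ for fixed $k$. Factors polynomial in $h$ and the number of transitions are omitted.

| Algorithm | Equivalence | Membership | Reset information |
|---|---|---|---|
| Table [10] | $K^{2k}$ | $K^{3k}$ | $K^{4k}$ |
| Tree [11] | $K^{2k}$ | $K^{4k}$ | $K^{4k}$ |
| Theorem 3 | $K^{k-1}\log^2K$ | $K^{k-1}\log^2K$ | $0$ |

## 2 Preliminaries

### 2.1 Timed automata and regions

A *timed word* is a sequence $(\sigma_1,t_1)\cdots(\sigma_j,t_j)$ of actions and non-negative delays. A *timed automaton* $\mathcal A=(\Sigma,L,l_0,F,C,\Delta)$ consists of an alphabet, locations, an initial location, accepting locations, clocks, and transitions $(l,\sigma,\phi,B,l')$. The guard $\phi$ is a conjunction of comparisons of single clocks with natural numbers, and $B\subseteq C$ is the set of clocks to be reset. Clocks start at zero and advance during delays. We write $\mathcal L(\mathcal A)$ for the accepted timed language.

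The automaton is a DTA if every timed word has at most one run, and a *complete* DTA (CTA) if every timed word has exactly one. As in [10, 11], the target has been completed, so that for each $l$ and $\sigma$ the guards partition the clock valuations. Put $n=|L|$, $m=|\Sigma|$ and $k=|C|\ge1$. Completeness gives $mn\le|\Delta|$.

The *ceiling* $\kappa(c)$ is the largest constant compared with $c$; any upper bound may be used instead. Let $K=\max(2,\max_c\kappa(c))$ and

$$\Lambda=k!\,2^k\prod_c(2\kappa(c)+2),\qquad \Lambda_0=\frac{\Lambda}{\min_c(2\kappa(c)+2)}\le k!\,2^k(2K+2)^{k-1},$$

$$\ell=1+\sum_c(2\kappa(c)+1),\qquad p=\lceil\log_2\ell\rceil+1.$$

Note that $2\le p\le\ell$ and $2^k\ell\le\Lambda$.

Number the intervals $\{0\},(0,1),\{1\},\dots,\{\kappa(c)\},(\kappa(c),\infty)$ from $0$ to $2\kappa(c)+1$. The *index* $\iota_c(\nu)$ is the number of the interval containing $\nu(c)$. Two valuations lie in the same *region* if they have the same indices and order the fractional parts of the clocks not above their ceilings in the same way. At most $k!2^k$ regions share an index vector. Hence there are at most $\Lambda$ regions, and at most $\Lambda_0$ with a prescribed value of one index. We write $\mathrm{box}(r)$ for the guard stating that all indices equal those of the region $r$.

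We use two facts from [5]. Resetting $B$ maps a region $r$ into a single region $r[B]$. Also, the sequence $r_0=\rho,r_1,\dots$ of distinct regions visited as time passes from a valuation in $\rho$ depends only on $\rho$. We call this sequence the *chain* of $\rho$, and write $\rho\preceq r$ if it contains $r$. The relation $\preceq$ is transitive.

Every guard of $\mathcal A$ has the form $\bigwedge_c\alpha_c\le\iota_c\le\beta_c$. The pairs $(c,\alpha_c)$ and $(c,\beta_c+1)$ whose second component lies in $\{1,\dots,2\kappa(c)+1\}$ are the *breakpoints* of $\mathcal A$. Their number $s$ satisfies $s\le\min(2k|\Delta|,\ell-1)$.

**Lemma 1.** Let $r_0,r_1,\dots$ be a chain.

1. Its regions have distinct index vectors, and there are at most $\ell$ of them.
2. Each guard of $\mathcal A$ holds on an interval of its positions.
3. If a guard of $\mathcal A$ holds in exactly one of $r_j,r_{j+1}$, then $(c,\iota_c(r_{j+1}))$ is a breakpoint for some $c$.

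*Proof.* From one region to the next, each index stays fixed or increases by one. While time passes with all indices fixed, no clock at or below its ceiling takes an integer value, so the order of fractional parts does not change. Thus some index increases at each change of region, which gives (1). Monotonicity of the indices gives (2). In (3), some conjunct $\alpha_c\le\iota_c\le\beta_c$ changes its truth value, so $\iota_c$ has just reached $\alpha_c$ or $\beta_c+1$. □

### 2.2 Active learning from a powerful teacher

The *reset-clocked word* of a run lists, for each transition, its action, the clock values at which it is taken, and the clocks it resets. Let $\mathcal L_r(\mathcal A)$ be the set of such words of accepting runs. The powerful teacher [10, 11] answers three kinds of queries.

- A *membership query* asks whether a reset-clocked word lies in $\mathcal L_r(\mathcal A)$.
- A *reset information query* asks for the resets of a run, given its actions and clock values.
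- An *equivalence query* asks whether $\mathcal L(\mathcal H)=\mathcal L(\mathcal A)$ for a DTA $\mathcal H$. If not, the teacher returns a timed word in the symmetric difference, together with the resets of $\mathcal A$ on it.

Counterexamples are arbitrary, and $h\ge2$ bounds the lengths of those returned so far. In statements about time, their delays are rational. The learner knows $\Sigma$, $C$ and the ceilings, which are needed to form regions (see also Remark 1). It knows neither $n$ nor $|\Delta|$.

A *step* is a triple $(\sigma,r,B)$ of an action, a region and a set of clocks. A step word $(\sigma_1,r_1,B_1)\cdots(\sigma_j,r_j,B_j)$ is *consistent from $\rho$* if $\rho\preceq r_1$ and $r_i[B_i]\preceq r_{i+1}$ for all $i<j$. It *ends in* $r_j[B_j]$. A word is *consistent* if it is consistent from the initial region. The empty word $\epsilon$ is consistent from every region, and as a prefix it ends in the initial region.

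The target defines a finite automaton over steps, with an extra absorbing state $\dagger\notin F$. Let $(l,\sigma,\phi,B',l')$ be the transition for $l,\sigma$ whose guard holds in $r$. Put

$$\delta(l,(\sigma,r,B))=\begin{cases}l'&\text{if }B=B',\\ \dagger&\text{otherwise,}\end{cases}$$

and extend $\delta$ to words.

**Lemma 2.** For a consistent word $w$, one membership query, computable in polynomial time, decides whether $\delta(l_0,w)\in F$.

*Proof.* Choose delays one at a time so as to visit the regions of $w$, applying the resets written in $w$. By consistency, the admissible delays always form a nonempty interval. Take its midpoint, or its left end plus one if it is unbounded. The common denominator at most doubles at each step.

The resulting reset-clocked word is in $\mathcal L_r(\mathcal A)$ exactly when the run on these delays makes the stated resets and accepts. By induction along $w$, this means $\delta(l_0,w)\in F$. □

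We write $\mathrm{MQ}(w)\in\{+,-\}$ for the answer.

## 3 Timed classification forest

The learner keeps a set $\Theta$ of *marks*, which are pairs of a clock and an index. Initially $\Theta=\{(c,0):c\in C\}$. A region $r$ is an *anchor* if $(c,\iota_c(r))\in\Theta$ for some $c$. The initial region is an anchor, and so is $r[B]$ whenever $B\ne\emptyset$. Let $a$ denote the current number of anchors.

**Definition 1** (Timed classification forest). A timed classification forest has a binary tree $\mathcal T_\rho$ for each anchor $\rho$, subject to the following conditions.

- Each internal node $\xi$ stores a *test* $e_\xi$, which is a step word consistent from $\rho$. Its two outgoing edges are labelled $+$ and $-$.
- One leaf is the *dead leaf* $\dagger$. Every other leaf $q$ is *live* and stores a consistent word $u_q$ ending in $\rho$, together with $\mathrm{MQ}(u_q)$. By convention, $\mathrm{MQ}(u_\dagger e)=-$ for all $e$.
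- If $\xi$ is an ancestor of a leaf $q$, the edge from $\xi$ towards $q$ has label $\mathrm{MQ}(u_qe_\xi)$.

In particular, following only $-$ edges leads to the dead leaf. For a live leaf put $l_q=\delta(l_0,u_q)$.

**Lemma 3.** The live leaves of one tree have pairwise distinct $l_q\in L$. Hence each tree has at most $n$ live leaves and at most $n$ internal nodes.

*Proof.* Two leaves give different answers to the test at their lowest common ancestor. For $q$ and $\dagger$ this shows $l_q\ne\dagger$. For two live leaves it shows $l_q\ne l_{q'}$. □

We use four operations: mark, split, predict and sift.

**Mark.** To mark a region $r$, add the $k$ pairs $(c,\iota_c(r))$ to $\Theta$. Each new anchor receives a tree consisting of its dead leaf.

**Split.** Let $q$ be a leaf of $\mathcal T_\rho$, possibly dead. Let $u$ be a consistent word ending in $\rho$ whose answers agree with all labels on the path to $q$. Let $e$ be consistent from $\rho$ with $\mathrm{MQ}(ue)\ne\mathrm{MQ}(u_qe)$. Insert a node with test $e$ in place of $q$. Its children are $q$ and a new leaf storing $u$, and its edges carry the respective answers. This preserves Definition 1 and costs the one query $\mathrm{MQ}(u)$.

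**Predict.** An *entry* is a triple $(q,x,\xi)$ where

- $q$ is a live leaf of some $\mathcal T_\rho$;
- $x=(\sigma,r_j,B)$, with $r_j$ at position $j$ of the chain of $\rho$ and $r_j[B]$ an anchor;
- $\xi$ is an internal node of $\mathcal T_{r_j[B]}$.

Its *value* is $\mathrm{MQ}(u_qxe_\xi)$. The learner guesses values as follows.

Consider a real vector space with two kinds of coordinates. There is one coordinate $(q,\sigma,I)$ for each live leaf, action and dyadic subinterval $I$ of $\{0,\dots,2^{p-1}-1\}$. There is one coordinate $(B,\xi)$ for each reset set and internal node. The entry above is represented by the $0/1$ vector $z$ with ones at $(B,\xi)$ and at the $p$ coordinates $(q,\sigma,I)$ with $j\in I$.

The learner keeps an integer $g$, initially $1$, and a symmetric matrix $M$, initially $(p+1)\mathrm{Id}$. A new coordinate receives diagonal element $p+1$ and zeros elsewhere. Put

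$$\theta=3+1/g,\qquad\eta=1/(32g).$$

The prediction is $+$ if $z^{\mathsf T}M^{-1}z\ge\theta$, and $-$ otherwise.

When a prediction is found to be wrong, the learner makes a *correction*. It adds $\eta zz^{\mathsf T}$ to $M$ if the prediction was $+$, and subtracts it otherwise. In the second case $\eta z^{\mathsf T}M^{-1}z<\eta\theta\le1/8$, so $M$ stays positive definite. If the number of corrections made with the current $g$ exceeds

$$64g^4(p+1)(2p+2^k)\,a, \tag{2}$$

the learner doubles $g$ and resets $M$ to $(p+1)\mathrm{Id}$. The forest is kept.

**Theorem 1.** At any moment, the total number of corrections is $O(|\Delta|^2\,a\,p\,(p+2^k))$.

*Proof.* Leaves and internal nodes are never deleted, and their words never change. We may therefore regard all coordinates present at the given moment as present from the start. This changes no prediction.

*Step 1: a factorization of the values.* Let $\mathbf b_{B,l}$, for $B\subseteq C$ and $l\in L$, be orthonormal vectors. We assign a vector to each coordinate.

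Fix a live leaf $q$ of $\mathcal T_\rho$ and an action $\sigma$. By Lemma 1, the transitions $(l_q,\sigma,\phi,B',l')$ partition the positions of the chain of $\rho$ into intervals. Partition the interval of each transition into at most $2p$ dyadic intervals $I$, and put $\mathbf v_{q,\sigma,I}=\mathbf b_{B',l'}$ for these. All other $\mathbf v_{q,\sigma,I}$ are zero.

Let $\mathbf v_{B,\xi}$ be the sum of the $\mathbf b_{B,l}$ with $\delta(l,e_\xi)\in F$, scaled to unit length. It is zero if there is no such $l$.

Let $G$ be the Gram matrix of all these vectors. By Lemma 3, each transition of $\mathcal A$ is used for at most one leaf in each tree. Hence

$$\operatorname{tr}G\le a\,(2p|\Delta|+2^kn).$$

Put $U=\mathrm{Id}/(p+1)+G$. Take an entry $(q,(\sigma,r_j,B),\xi)$ with vector $z$, and let the transition for $l_q,\sigma$ enabled in $r_j$ have reset set $B'$ and target $l'$. Exactly one of the chosen dyadic intervals contains $j$, so

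$$z^{\mathsf T}Uz=1+\|\mathbf b_{B',l'}+\mathbf v_{B,\xi}\|^2 .$$

The value is $+$ exactly when $B=B'$ and $\delta(l',e_\xi)\in F$. In that case both vectors have unit length and inner product at least $1/\sqrt n$. Otherwise they are orthogonal. So if $g^2\ge n$,

$$z^{\mathsf T}Uz\ge\theta+1/g\ \text{ for value }+,\qquad z^{\mathsf T}Uz\le\theta-1/g\ \text{ for value }-. \tag{3}$$

*Step 2: the potential.* Consider the period with a fixed $g$ such that $g^2\ge|\Delta|\ge n$. Let

$$\Phi(M)=\operatorname{tr}(MU-\mathrm{Id})-\ln\det(MU).$$

The eigenvalues of $MU$ are positive and $t-1-\ln t\ge0$ for $t>0$, so $\Phi\ge0$. At the start of the period $MU=\mathrm{Id}+(p+1)G$, so $\Phi\le(p+1)\operatorname{tr}G$.

Replacing $M$ by $M\pm\eta zz^{\mathsf T}$ changes $\Phi$ by

$$\pm\eta\,z^{\mathsf T}Uz-\ln(1\pm\eta\,z^{\mathsf T}M^{-1}z).$$

By (3) and the prediction rule, a wrong $+$ changes it by at most $\eta(\theta-1/g)-\ln(1+\eta\theta)$. A wrong $-$ changes it by at most $-\eta(\theta+1/g)-\ln(1-\eta\theta)$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$ and $\theta\le4$, both quantities are at most

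$$-\eta/g+16\eta^2=-1/(64g^2).$$

The period therefore contains at most $64g^2(p+1)\operatorname{tr}G$ corrections, which is at most (2).

This holds at every moment, so $g$ is never doubled once $g^2\ge|\Delta|$. Hence $g^2<4|\Delta|$ throughout. Each period contains at most one correction more than (2), and summing over the powers of two $g$ proves the claim. □

**Sift.** For $q$ and $x=(\sigma,r,B)$ as in an entry, $\mathrm{sift}(q,x)$ is the leaf of $\mathcal T_{r[B]}$ reached by following, at each node $\xi$, the *predicted* value of $(q,x,\xi)$. It asks no query.

**Hypothesis construction.** Suppose the tree of the initial region has a leaf $q_0$ storing $\epsilon$. The hypothesis $\mathcal H$ has clocks $C$ and initial location $q_0$. Its locations are the live leaves and a rejecting sink $\dagger$, which stands for all dead leaves and loops on every action. A live leaf $q$ accepts if $\mathrm{MQ}(u_q)=+$.

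For each live leaf $q$ of $\mathcal T_\rho$, each $\sigma$ and each $r\succeq\rho$, there is one transition with guard $\mathrm{box}(r)$.

1. If $\mathrm{sift}(q,(\sigma,r,B))$ is live for some $B\ne\emptyset$, take the first such $B$ in a fixed order. The transition resets $B$ and goes to that leaf.
2. Otherwise let $\bar r$ be the last anchor on the chain from $\rho$ up to and including $r$. The transition resets nothing and goes to $\mathrm{sift}(q,(\sigma,\bar r,\emptyset))$.

Let $\delta_{\mathcal H}(q,(\sigma,r,B))$ be the target of this transition if its reset set is $B$, and $\dagger$ otherwise. Put $\delta_{\mathcal H}(\dagger,x)=\dagger$.

**Lemma 4.** $\mathcal H$ is a CTA. For a consistent word $x_1\cdots x_t$, the locations $q_i=\delta_{\mathcal H}(q_{i-1},x_i)$ are defined, and $u_{q_i}x_{i+1}\cdots x_t$ is consistent whenever $q_i$ is live.

*Proof.* A transition built for $r$, with reset set $B$ and a live target, leads into the tree of an anchor $\rho'\preceq r[B]$. Indeed $\rho'=r[B]$ in rule 1, and $\rho'=\bar r\preceq r$ in rule 2. By induction, whenever a run or a consistent word has reached a live leaf of $\mathcal T_\rho$, its next action occurs in a region of the chain of $\rho$. By Lemma 1(1), exactly one guard for that action holds, namely the one built for that region. The last claim follows because the word stored at the leaf ends in $\rho$. □

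## 4 Learning DTA via timed classification forest

Algorithm 1 alternates between hypothesis construction and counterexample processing.

```
Algorithm 1: Learning DTA via timed classification forest
input : the alphabet, the clocks and their ceilings
output: a CTA recognizing the target timed language
1  give each initial anchor a tree consisting of its dead leaf
2  submit a CTA with empty language; if it is correct, return it
3  let w be the step word of the target's run on the counterexample
4  split the dead leaf of the initial region, with word ϵ and test w
5  loop
6      construct H and submit it; if it is correct, return it
7      analyse and process the counterexample (Section 4.1)
```

The split in line 4 is legal because $\mathrm{MQ}(w)=+$.

### 4.1 Counterexample analysis and processing

**Analysis.** Exactly one of $\mathcal A$ and $\mathcal H$ accepts the counterexample. Let $w=x_1\cdots x_t$ be the step word of the accepting run. The learner obtains it from the teacher's resets in the first case, and by running $\mathcal H$ in the second. With $q_i$ as in Lemma 4, put

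$$\alpha_i=\mathrm{MQ}(u_{q_i}x_{i+1}\cdots x_t),\qquad 0\le i\le t.$$

Then $\alpha_0=+$ exactly when $\mathcal A$ accepts the counterexample with the resets in $w$. Likewise, $\alpha_t=+$ exactly when $\mathcal H$ does. Hence $\alpha_0\ne\alpha_t$, and both values are known. Binary search, as in [4], finds $i$ with $\alpha_{i-1}\ne\alpha_i$ using at most $\lceil\log_2h\rceil$ queries.

Write $q=q_{i-1}$, $q'=q_i$, $x=x_i=(\sigma,r,B)$ and $e=x_{i+1}\cdots x_t$. Then

$$\mathrm{MQ}(u_qxe)\ne\mathrm{MQ}(u_{q'}e). \tag{4}$$

The leaf $q$ is live, since otherwise both sides would be $-$. Let $\mathcal T_\rho$ be its tree, and let $B_{\mathcal H}$ be the reset set of the transition of $\mathcal H$ for $q,\sigma,r$. The three cases below are exhaustive.

**Processing I: $B_{\mathcal H}\notin\{\emptyset,B\}$.** Here $q'=\dagger$, so (4) gives $\mathrm{MQ}(u_qxe)=+$. The target therefore resets exactly $B$ at this step. For $x'=(\sigma,r,B_{\mathcal H})$ we get $\delta(l_q,x')=\dagger$, so every entry $(q,x',\xi)$ has value $-$. But $\mathrm{sift}(q,x')$ is live by rule 1, so some entry on its path was predicted $+$. Correct that prediction.

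**Processing II: $B\ne\emptyset$ and $B_{\mathcal H}\in\{\emptyset,B\}$.** Here $q'=\mathrm{sift}(q,x)$. For $B_{\mathcal H}=B$ this is rule 1, and for $B_{\mathcal H}=\emptyset$ both sides are dead. Put $y=x$ and perform the path check below.

**Processing III: $B=B_{\mathcal H}=\emptyset$.** Put $y=(\sigma,\bar r,\emptyset)$, so that $q'=\mathrm{sift}(q,y)$. For every $r^*$ on the chain between $\bar r$ and $r$, the word $u_q(\sigma,r^*,\emptyset)e$ is consistent, because $\rho\preceq r^*\preceq r$ and $e$ is consistent from $r$. Ask $\mathrm{MQ}(u_qye)$. If it equals $\mathrm{MQ}(u_qxe)$, perform the path check.

Otherwise, binary search over $r^*$ finds consecutive regions $r',r''$ with different answers, using at most $p-1$ queries. Mark $r''$.

This marking adds a new breakpoint to $\Theta$. Indeed, different transitions for $l_q,\sigma$ are enabled in $r'$ and $r''$, so some $(c,\iota_c(r''))$ is a breakpoint by Lemma 1(3). The region $r''$ lies strictly after $\bar r$ and not after $r$, so it was not an anchor.

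**Path check.** At this point $q'=\mathrm{sift}(q,y)$ and $\mathrm{MQ}(u_qye)\ne\mathrm{MQ}(u_{q'}e)$. Moreover, $e$ is consistent from the anchor in which $u_qy$ ends. Ask for the values of the at most $n$ entries $(q,y,\xi)$ on the path to $q'$. If one was predicted wrongly, correct it. Otherwise all conditions of a split hold, and we split $q'$ with word $u_qy$ and test $e$.

**Example 1.** Let the target have one clock $c$ with ceiling $5$, never reset it, and accept exactly the words $(\sigma,t)$ with $t\ge3$. Suppose the teacher returns $(\sigma,4)$ as long as possible. The first answer creates the leaf $\epsilon$. The second leads to Processing III with $\bar r=\{c=0\}$, and the region $\{c=3\}$ is marked. The third splits the dead leaf of this new anchor and creates an accepting leaf. The fourth exposes a wrong prediction on the path to that leaf and causes a correction.

### 4.2 Termination, correctness, and complexity

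**Theorem 2** (Termination and correctness). Algorithm 1 terminates with a CTA that has $k$ clocks and recognizes $\mathcal L(\mathcal A)$. It has at most $na+1$ locations, where $a\le\min(\Lambda,\,k(s+1)\Lambda_0)$.

*Proof.* Each counterexample causes exactly one marking, split or correction. Each marking adds a new breakpoint to $\Theta$, so there are at most $s$ markings and $|\Theta|\le k(s+1)$. Each mark accounts for at most $\Lambda_0$ anchors, which gives the bound on $a$.

Each split creates a live leaf, so there are at most $na$ splits by Lemma 3. Theorem 1 bounds the corrections. Thus the algorithm stops, and it stops only when the teacher confirms the hypothesis. □

**Theorem 3** (Complexity). Given the ceilings, Algorithm 1 learns a complete target from a powerful teacher with no reset information query, $O(E)$ equivalence queries and $O(E(n+\log h))$ membership queries, where

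$$E=k^2|\Delta|^3\Lambda_0\,p\,(p+2^k).$$

For fixed $k$, we have $E=O(|\Delta|^3K^{k-1}\log^2K)$. The running time is polynomial in $|\Delta|$, $\Lambda$ and the bit size of the largest counterexample.

*Proof.* By Theorem 1 and the preceding proof, the number of equivalence queries is at most

$$1+s+na+O(|\Delta|^2a\,p\,(p+2^k)).$$

Since $s\le2k|\Delta|$, we have $a=O(k^2|\Delta|\Lambda_0)$, so this number is $O(E)$.

A round ending in a split or correction asks at most $\lceil\log_2h\rceil+n+2$ membership queries. Each of the at most $s$ marking rounds asks at most $\lceil\log_2h\rceil+p$, and $sp=O(E)$. This gives the second bound.

Stored words have length at most $n\Lambda$, because each new one extends an old one by one step. Tests have length at most $h$. The matrix $M$ has dimension at most $n\Lambda(m2^p+2^k)$. Its elements are multiples of $1/(32g)$, bounded in absolute value by $p+1$ plus the number of corrections. So predictions can be computed exactly in polynomial time. Finally, there are at most

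$$na\cdot m\cdot\ell\cdot2^k\cdot n\le mn^2\Lambda^2 \tag{5}$$

entries, so each hypothesis is built in polynomial time. □

When $|\Delta|$ is large compared with $\Lambda$, it is better not to predict.

**Theorem 4.** Modify Algorithm 1 so that the value of each entry is asked once and stored. It then uses no reset information query, at most $(n+1)\Lambda$ equivalence queries, and at most

$$mn^2\Lambda^2+(n+1)\Lambda(\lceil\log_2h\rceil+p)$$

membership queries. These bounds are smaller than those in (1) for all parameter values.

*Proof.* No correction occurs, so there are at most $1+s+na\le\ell+n\Lambda\le(n+1)\Lambda$ equivalence queries. The entries cost at most (5) in total. The path check now uses stored values, so each round asks at most $\lceil\log_2h\rceil+p$ further queries. The comparison with (1) follows from $\Lambda\ge4$, $(n+1)\Lambda<mn\Lambda^2$, $\lceil\log_2h\rceil\le h$ and $p\le\Lambda$. □

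**Remark 1.** For fixed $k\ge2$, the ceilings need not be known. Let $Q\ge2K$ be the total query bound of Theorem 3 with all ceilings equal to $2K$. For $t=1,2,4,\dots$ and each power of two $K'\le t$, run the algorithm afresh with all ceilings $K'$. Abandon a run after $t$ queries, or if an instruction cannot be carried out. Only a confirmed hypothesis is returned, and the run with $K\le K'<2K$ succeeds once $t\ge Q$. This takes $O(Q\log Q)$ queries, so the exponent of $K$ is unchanged.

## 5 Optimality of the exponent

Fix $k\ge2$. In this section a learner may be randomized, may ask all three kinds of queries, and may submit DTAs with any number of clocks. Its final output counts as an equivalence query. It is *efficient* if, at every moment, its running time is bounded by a fixed polynomial in $|\Delta|$, $K$ and the bit size of the largest counterexample received so far. Algorithm 1 is efficient.

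Some limit on computation is necessary for a lower bound. The halving algorithm [21], with majority votes represented as product automata, needs a number of queries only polynomial in $|\Delta|$ and $\log K$.

**Assumption 1.** There are a polynomial $R$ and distributions $\mathcal F_\lambda$ on functions $\{0,1\}^\lambda\to\{0,1\}$ with two properties. Every function in the support of $\mathcal F_\lambda$ has a branching program with at most $R(\lambda)$ nodes. Every probabilistic polynomial-time oracle algorithm distinguishes $\mathcal F_\lambda$ from a uniformly random function with advantage $o(1)$.

Under the decisional Diffie–Hellman assumption there are pseudorandom functions in $\mathsf{TC}^0\subseteq\mathsf{NC}^1$ [22], and $\mathsf{NC}^1$ has polynomial-size branching programs [23]. So that assumption implies Assumption 1.

Our targets attach a pseudorandom password to each of nearly $K^{k-1}$ points. To compute a password, a small automaton must read the point many times. The main task is to check that all copies are equal, although the point nearly fills the memory of the clocks.

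### 5.1 Construction of the targets

Fix an integer $d\ge5$. Constants in this section may depend on $k$ and $d$. For large $\lambda$, put $R=R(\lambda)$ and $J=\lambda R$, and let $b$ be the least power of two with $b\ge J^d$. Let

$$X=\{0,\dots,b-1\}^{(k-1)\times d},\qquad N=|X|=b^{(k-1)d},\qquad W=2(Jb)^d.$$

All these numbers are polynomial in $\lambda$. A point $x\in X$ has digits $x(i,j)$ for $1\le i<k$ and $0\le j<d$. A *block* lists the digits of a point in binary.

A *data word* consists of a block $x_0$ followed by $\lambda$ groups, each made of $R$ blocks and one further bit. It thus contains blocks $x_0,\dots,x_J$ and a string $y\in\{0,1\}^\lambda$ of further bits. Its length is $T=O(J\log b)$.

**Lemma 5.** One can construct in time polynomial in $\lambda$ a CTA $\mathcal V$ over $\{0,1\}$ with $k$ clocks, $O(TJb^3)$ transitions and largest constant between $kW$ and $(k+1)W$, with the following language. For each $x\in X$ and $y\in\{0,1\}^\lambda$ it accepts one timed word $\omega(x,y)$, and it accepts nothing else. This word has integer delays. Its actions are obtained from the data word with $x_0=\dots=x_J=x$ and string $y$ by repeating each bit $k$ times and adding $0^k$ at both ends.

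*Proof.* The automaton reads rounds $0,\dots,T+1$ of $k$ equal letters. The first and last rounds use the letter $0$, and round $t$, for $1\le t\le T$, carries the $t$-th data bit.

*Weights.* Suppose the $t$-th data bit equals $1$ and has significance $2^e$ in digit $(i,j)$ of a block. Put $\mu_{t,i}=-J2^e(Jb)^j$ if the block is $x_0$, and $\mu_{t,i}=2^e(Jb)^j$ for any later block. In all other cases put $\mu_{t,i}=0$. For each $i$, the positive weights sum to at most

$$J(b-1)\sum_{j<d}(Jb)^j<W/2,$$

and so do the absolute values of the negative weights. All partial sums therefore lie in $(-W/2,W/2)$.

*Guards.* The $i$-th action of a round resets only $c_i$. The $k$-th action always has guard $c_k=kW$. For $i<k$, the guard of the $i$-th action is

- $c_k=iW$ in round $0$;
- $c_i=kW+\mu_{t,i}$ in round $t$, for $1\le t\le T$;
- $c_i=kW\wedge c_k=iW$ in round $T+1$.

A violated guard or a wrong format leads to a rejecting sink.

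Round $t$ ends at time $(t+1)kW$. For $t\le T$ and $i<k$, its $i$-th action must occur at time

$$tkW+iW+\sum_{1\le t'\le t}\mu_{t',i}.$$

By the bound on partial sums, these times increase in the order of the actions. So every data word has exactly one timing that passes rounds $0,\dots,T$. The last round can be passed, again in one way, exactly when $\sum_t\mu_{t,i}=0$ for all $i<k$.

Both $\sum_{v=1}^Jx_v(i,j)$ and $Jx_0(i,j)$ lie in $\{0,\dots,Jb-1\}$. By uniqueness of expansions in base $Jb$, the condition for passing the last round is thus equivalent to

$$x_1+\dots+x_J=Jx_0. \tag{6}$$

*Locations.* A location stores the number of actions read, the current bit, the part of the current digit read so far, and a running sum of absolute value $O(Jb^2)$. With this sum the automaton checks

$$\|x_1\|^2+\dots+\|x_J\|^2=J\|x_0\|^2. \tag{7}$$

This takes $O(TJb^3)$ locations. Each has $O(1)$ transitions after completion, since a guard contains at most two equalities.

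Equal blocks satisfy (6) and (7). Conversely, as in Behrend's argument [19], the two equations give

$$\sum_{v=1}^J\|x_v-x_0\|^2=J\|x_0\|^2-2J\|x_0\|^2+J\|x_0\|^2=0,$$

so all blocks are equal. □

A pair $(x,j)$ with $x\in X$ and $1\le j\le\lambda$ takes $O(\log\lambda)$ bits. Pad it with zeros to a string $\langle x,j\rangle$ of length $\lambda$. For $f:\{0,1\}^\lambda\to\{0,1\}$, define the *password* $P_f(x)\in\{0,1\}^\lambda$ by $P_f(x)_j=f(\langle x,j\rangle)$.

**Lemma 6.** For $f$ in the support of $\mathcal F_\lambda$, the language $\{\omega(x,P_f(x)):x\in X\}$ is recognized by a CTA $\mathcal A_f$ with $O(b^4)$ transitions. It has the clocks and ceilings of $\mathcal V$, and makes the same resets as $\mathcal V$ on every timed word.

*Proof.* We build a complete untimed automaton that starts the branching program of $f$ afresh in each group. During each block of group $j$ it makes one move of the program on $\langle x,j\rangle$, unless the program has already ended. A required bit of $x$ is read from the current block, and every other input bit is determined by the position. After $R$ blocks the program has ended, and its result is compared with $y_j$. The automaton accepts if all comparisons succeed. It stores the position, a program node and $O(1)$ flags, so it has $O(TR)$ states.

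Let $\mathcal A_f$ be its product with $\mathcal V$. By Lemma 5, all blocks of an accepted word are equal, so the language is as stated. Guards and resets come from $\mathcal V$ alone. The number of transitions is $O(T^2RJb^3)=O(J^4b^3\log^2b)$, which is $O(b^4)$ since $J\le b^{1/5}$. □

### 5.2 Lower bound on equivalence queries

**Theorem 5** (Lower bound). Suppose Assumption 1 holds. Fix $k\ge2$, $0<\varepsilon<1$ and an efficient learner. For arbitrarily large $K$, there are a CTA over $\{0,1\}$ with $k$ clocks, largest constant $K$ and at most $K^\varepsilon$ transitions, and a powerful teacher for it, with the following property. With probability $1-o(1)$, every equivalence query among the first $\lceil K^{k-1-\varepsilon}\rceil$ is answered by a counterexample of length at most $K^\varepsilon$.

*Proof.* Choose $d>\max(4,k)/\varepsilon$. Since $J^d\le b$, the largest constant of $\mathcal A_f$ satisfies $b^d\le K=O(b^{d+1})$. The target has $O(b^4)$ transitions, and each $\omega(x,y)$ has length $k(T+2)=O(b)$. Both are at most $K^\varepsilon$ for large $\lambda$. Also

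$$N=\Omega\big(K^{(k-1)d/(d+1)}\big),$$

so $N\ge K^{k-1-\varepsilon}$ for large $\lambda$. It suffices to refute the first $N$ hypotheses by words of the form $\omega(x,y)$.

*The teacher.* Enumerate $X=\{x^{(1)},\dots,x^{(N)}\}$ and put $S=\lambda N$. Given a table $P:X\to\{0,1\}^\lambda$, consider the following strategy. All reset information is taken from $\mathcal V$. A membership query is answered $+$ exactly when it is the reset-clocked word of $\mathcal V$ on some $\omega(x,P(x))$. For the $i$-th hypothesis $\mathcal H$, where $i\le N$, draw $y^{(1)},\dots,y^{(S)}$ independently and uniformly from $\{0,1\}^\lambda$.

1. If $\mathcal H$ rejects $\omega(x^{(i)},P(x^{(i)}))$, return this word.
2. Otherwise, if $\mathcal H$ accepts some $\omega(x^{(i)},y^{(j)})$ with $y^{(j)}\ne P(x^{(i)})$, return that word.
3. Otherwise the strategy is *stuck*.

For $P=P_f$, all these answers are correct for $\mathcal A_f$ by Lemma 6. Once the strategy is stuck or has refuted $N$ hypotheses, the teacher continues with any correct answers. Until then, efficiency bounds the learner's time by a polynomial $\tau(\lambda)$ independent of $f$. In the experiments below we stop at that point, or after $\tau(\lambda)$ steps of the learner if this comes first.

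*A uniformly random table.* Let $P$ be uniform. First consider a modified experiment, in which every membership query about a word $\omega(x^{(i)},y)$ asked before the $i$-th equivalence query is answered $-$. Until that equivalence query is answered, $P(x^{(i)})$ is uniform and independent of the learner's view.

If the strategy is stuck at the $i$-th hypothesis, one of two events has occurred. Either some $y^{(j)}$ equals $P(x^{(i)})$, which has probability at most $S2^{-\lambda}$. Or, among the $S+1$ independent uniform strings $P(x^{(i)}),y^{(1)},\dots,y^{(S)}$, only the first gives a word accepted by $\mathcal H$. By symmetry, this has probability at most $1/(S+1)$.

The modified and original experiments coincide unless one of the early membership queries contains the correct password. Each query does so with probability at most $2^{-\lambda}$. In the original experiment, therefore,

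$$\Pr[\text{stuck}]\le N\Big(\frac1{S+1}+S2^{-\lambda}\Big)+\tau(\lambda)2^{-\lambda}=o(1).$$

*A pseudorandom table.* Given an oracle $f$, a distinguisher computes all of $P_f$ with $\lambda N$ oracle calls. It then runs the experiment and reports whether the strategy gets stuck. The learner's input does not depend on $f$, and a DTA can be run on a given word in polynomial time. So the distinguisher takes time polynomial in $\lambda$.

A uniform $f$ gives a uniform table. By Assumption 1, the probability of getting stuck is thus also $o(1)$ when $f$ is drawn from $\mathcal F_\lambda$. In this case the time limit never intervenes. By averaging, we can fix $f$ and the teacher's random choices so that the probability over the learner's choices is $o(1)$. □

**Corollary 1.** Suppose Assumption 1 holds, and fix $k\ge2$. Consider efficient learners that succeed with probability at least $1/2$ against every powerful teacher and have asked, at every moment, at most $\mathrm{poly}(|\Delta|,h)\,K^e$ queries. The infimum of the achievable $e$ is $k-1$. This holds whether all queries or only equivalence queries are counted.

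*Proof.* Theorem 3 achieves every $e>k-1$. Suppose a learner asks $O((|\Delta|h)^cK^e)$ equivalence queries with $e<k-1$. Choose $0<\varepsilon<1$ with $(2c+1)\varepsilon<k-1-e$, and apply Theorem 5. With positive probability, the learner both succeeds and has its first $\lceil K^{k-1-\varepsilon}\rceil$ hypotheses refuted by words of length at most $K^\varepsilon$. At the last of these refutations its bound is $O(K^{2c\varepsilon+e})=o(K^{k-1-\varepsilon})$, a contradiction. □

## 6 Conclusion

For a fixed number $k$ of clocks, a DTA can be learned efficiently from a powerful teacher with a number of queries growing as $K^{k-1}\log^2K$ in the largest constant, compared with $K^{4k}$ in the bound of [11]. Under Assumption 1, the exponent $k-1$ is optimal for efficient learners. The results are worst-case bounds, and we have not implemented the algorithm. We do not claim that the dependence on $|\Delta|$ is optimal. Although the learner asks no reset information query, it relies on resets in membership queries and counterexamples, and we leave open whether the same exponent is attainable with a normal teacher.

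## References

1. Angluin D. Learning regular sets from queries and counterexamples. Inf Comput, 1987, 75: 87–106
2. Kearns M J, Vazirani U V. An Introduction to Computational Learning Theory. MIT Press, 1994
3. Isberner M, Howar F, Steffen B. The TTT algorithm: a redundancy-free approach to active automata learning. In: RV, 2014
4. Rivest R L, Schapire R E. Inference of finite automata using homing sequences. Inf Comput, 1993, 103: 299–347
5. Alur R, Dill D L. A theory of timed automata. Theor Comput Sci, 1994, 126: 183–235
6. Grinchtein O, Jonsson B, Leucker M. Learning of event-recording automata. Theor Comput Sci, 2010, 411: 4029–4054
7. An J, Chen M, Zhan B, et al. Learning one-clock timed automata. In: TACAS, 2020. arXiv:1910.10680
8. Doveri K, Ganty P, Srivathsan B. A Myhill-Nerode characterization and active learning for one-clock timed automata. 2026. arXiv:2601.15104
9. Waga M. Active learning of deterministic timed automata with Myhill-Nerode style characterization. In: CAV, 2023. arXiv:2305.17742
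10. Teng Y, Zhang M, An J. Learning deterministic multi-clock timed automata. In: HSCC, 2024. arXiv:2404.07823
11. Teng Y, et al. Active learning of deterministic timed automata via timed classification tree. Sci China Inf Sci (manuscript version)
12. Hazan E, Kale S, Shalev-Shwartz S. Near-optimal algorithms for online matrix prediction. In: COLT, 2012. arXiv:1204.0136
13. Herbster M, Pasteris S, Pontil M. Mistake bounds for binary matrix completion. In: NIPS, 2016
14. Christiano P. Online local learning via semidefinite programming. In: STOC, 2014. arXiv:1403.5287
15. Liu Y, Moridomi K, Hatano K, Takimoto E. A generalised log-determinant regularizer for online semi-definite programming and its applications. 2020. arXiv:2012.05632
16. Howar F, Steffen B, Merten M. Automata learning with automated alphabet abstraction refinement. In: VMCAI, 2011
17. Pitt L, Warmuth M K. Prediction-preserving reducibility. J Comput Syst Sci, 1990, 41: 430–467
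18. Angluin D, Kharitonov M. When won't membership queries help? J Comput Syst Sci, 1995, 50: 336–355
19. Behrend F A. On sets of integers which contain no three terms in arithmetical progression. Proc Natl Acad Sci USA, 1946, 32: 331–332
20. Haase C, Ouaknine J, Worrell J. On the relationship between reachability problems in timed and counter automata. In: RP, 2012
21. Littlestone N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach Learn, 1988, 2: 285–318
22. Naor M, Reingold O. Number-theoretic constructions of efficient pseudo-random functions. J ACM, 2004, 51: 231–262
23. Barrington D A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. J Comput Syst Sci, 1989, 38: 150–164
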